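# SplitGP Revisited: Proving Convergence with a Single Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** SplitGP, introduced by Han, Kim, Choi, Brinton and Moon, trains personalized client-side models together with a shared server-side model. Its convergence theorem must control the disagreement that personalization leaves among the clients. The original proof bounds this disagreement in every round, using an outside lemma tied to one learning rate schedule. In this paper, we give a short, self-contained proof that needs no per-round bound. The key observation is that the left side of the theorem is a squared norm of the whole gradient trajectory. In that norm, the disagreement is at most $\lambda$ times itself plus a gradient term, so one triangle inequality controls it. The proof gives the full theorem with smaller constants, for every nonincreasing sequence of learning rates at most $1/L$.

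## I. Introduction

An edge device needs a model that is accurate on its own data and remains useful on classes seen only by other devices. SplitGP [1] serves both needs by combining federated learning (FL) with model splitting. The server-side component is fully averaged in every round, while each client retains a fraction $\lambda$ of its own client-side component. The main theorem of [1] bounds the gradient of the global loss at these personalized models, for smooth non-convex losses. Two issues complicate its proof.

**Issue 1: Persistent disagreement.** When $\lambda>0$, aggregation does not return the clients to a common model. Their disagreement depends on all past gradients, and the usual analyses solve a recursion to estimate it.

**Issue 2: Learning rate requirements.** The proof in [1] bounds the mean squared disagreement in round $t$ by a multiple of $\eta_t^2$, where $\eta_t$ is the learning rate. Such a bound needs the rates to decay slowly. This brings in a special schedule, an auxiliary constant and the proof of Lemma 4 of [2].

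The theorem itself concerns only a weighted sum over rounds. This suggests a question: *can that sum be bounded directly, without solving the recursion?*

**Overview of approach.** We measure every quantity in one $L^2$ norm over rounds, clients and mini-batches, giving round $t$ the weight $\eta_t$. The disagreement starts at zero and the weights are nonincreasing, so advancing it by one round cannot reduce its norm. The update rule therefore becomes a single scalar inequality $x\le\lambda x+b$. The standard descent calculation then finishes the proof.

**Summary of contributions.**

- We prove the convergence theorem of [1] in three short steps (Sec. IV). There is no induction, unrolled recursion, geometric series or parameter to tune.
- The same argument allows all nonincreasing rates up to $1/L$. It halves the noise coefficient and reduces the personalization coefficient by a factor of at least four.
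- We show that two conventions used implicitly in the proof in [1] are needed for its statement to hold (Sec. V). The convergence proof does not depend on that section.

## II. Related Works

**SplitGP.** The algorithm and its convergence theorem are due to Han et al. [1]. A journal version appeared as [3]. We have not examined the proofs in [3], and our comparisons refer to [1].

**Descent of the averaged model.** Tracking the average of the local models is standard in distributed optimization. Our Step 2 is a condensed form of the calculation of Yu, Yang and Zhu [4], which also appears in [1]. Step 3 passes from the average to the individual clients as in [1]. We claim no new idea in these two steps.

**Bounds on disagreement.** Basu et al. [2] and Karimireddy et al. [5] bound an analogous compression error in each round, for rates $\xi/(a+t)$ and for constant rates, respectively. Koloskova et al. [6, Lemma 14] bound a weighted sum of consensus errors by recursive substitution, assuming slowly decreasing rates. The closest estimate to ours is that of Wai [7]. It unrolls the recursion into a convolution, exchanges the order of summation using monotonicity of the rates, and sums a geometric series. These works treat other, often more general, algorithms. Even when specialized to SplitGP, however, each route first solves the recursion, which is the stage we remove.

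**Small-gain arguments.** Bounding a norm of an entire trajectory in terms of itself is the small-gain method of control theory. Nedić, Olshevsky and Shi [8] applied it to deterministic, strongly convex distributed optimization, using an exponentially weighted maximum norm. Sums of squares over time play a similar role in Xu et al. [9]. We borrow this principle. Our contribution is to apply it in the norm that already appears in the SplitGP theorem, so that one norm serves for the whole proof.

## III. The SplitGP Algorithm

There are $K$ clients, with aggregation weights $\alpha_k>0$ summing to one. For vectors $z_1,\dots,z_K$, write $\bar z=\sum_k\alpha_kz_k$.

**Objective function.** A model $v=[\phi,h,\theta]$ consists of a client-side component, an auxiliary classifier and a server-side component. Client $k$ has the loss $F_k=\gamma\ell_{C,k}+(1-\gamma)\ell_{S,k}$, which mixes the losses at the two exits. This particular form plays no role in the analysis.

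**Model update.** All clients start from the same fixed model, $v_k^0=v^0$. In round $t$, a mini-batch gradient $g_k^t=\tilde\nabla F_k(v_k^t)$ gives the intermediate model $y_k^t=v_k^t-\eta_tg_k^t$. As in the theorem of [1], there is one gradient step per round.

**Model aggregation.** The $\theta$ block of $y_k^t$ is replaced by its average over clients. Each of the other two blocks is replaced by $\lambda$ times itself plus $1-\lambda$ times its average. Equivalently,

$$
v_k^{t+1}=\bar y^t+\Lambda\,(y_k^t-\bar y^t),
\qquad \Lambda[\phi,h,\theta]=[\lambda\phi,\lambda h,0]. \tag{1}
$$

The map $\Lambda$ is linear and satisfies $\|\Lambda z\|\le\lambda\|z\|$.

## IV. Convergence Analysis

Let $\mathbb E_t$ denote expectation conditional on all mini-batches drawn before round $t$. We make the following assumptions for all $k$ and $t$.

**Assumption 1.** $\|\nabla F_k(x)-\nabla F_k(x')\|\le L\|x-x'\|$ for all $x,x'$.

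**Assumption 2.** $\mathbb E_t\|g_k^t\|^2\le G^2$.

**Assumption 3.** $\mathbb E_t\,g_k^t=\nabla F_k(v_k^t)$ and $\mathbb E_t\|g_k^t-\nabla F_k(v_k^t)\|^2\le\sigma_k^2$.

These are the assumptions used in the proof in [1]. Assumption 2 is printed there with $G$ in place of $G^2$, a misprint that we discuss in Sec. V. Independence across clients is not needed. Define

$$
F=\sum_k\alpha_kF_k,\qquad \sigma^2=\sum_k\alpha_k\sigma_k^2,\qquad \Gamma_T=\sum_t\eta_t,
$$

and suppose that $F^*=\inf F$ is finite. Throughout, $\sum_t$ runs over $0\le t<T$.

### A. Main Theorem and Discussions

**Theorem 1 (SplitGP convergence).** *Let Assumptions 1–3 hold, let $0\le\lambda<1$, and fix rates $1/L\ge\eta_0\ge\eta_1\ge\dots>0$. For every $T\ge1$,*

$$
\sum_t\sum_k\frac{\eta_t\alpha_k}{4}\,\mathbb E\|\nabla F(v_k^t)\|^2
\le F(v^0)-F^*+\frac{L\sigma^2}{2}\sum_t\eta_t^2+\frac{\lambda^2L^2G^2}{(1-\lambda)^2}\sum_t\eta_t^3. \tag{2}
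$$

**Recovering the original statement.** Theorem 1 of [1] concerns $\alpha_k=1/K$ and $\eta_t=\xi/(a+t)\le 1/(2L)$, where $a=(c+4)/(1-\lambda^2)$ and $c,\xi>0$. It asserts that

$$
\begin{aligned}
\frac1{\Gamma_T}\sum_t\sum_k\frac{\eta_t}{4K}\,\mathbb E\|\nabla F(v_k^t)\|^2
\le{}&\frac{F(v^0)-F^*}{\Gamma_T}+\frac{L\sum_k\sigma_k^2}{K\,\Gamma_T}\sum_t\eta_t^2\\
&+\frac{\epsilon(\lambda)}{\Gamma_T}\sum_t\eta_t^3,
\end{aligned} \tag{3}
$$

where

$$
\epsilon(\lambda)=\frac{16(c+4)G^2L^2\lambda^2(2-\lambda^2)}{c(1-\lambda^2)^2}
\;\ge\;4\,\frac{\lambda^2L^2G^2}{(1-\lambda)^2}. \tag{4}
$$

The inequality in (4) holds because $(c+4)/c\ge1$, $2-\lambda^2\ge1$ and $(1+\lambda)^2\le4$. Hence dividing (2) by $\Gamma_T$ gives (3).

**Convergence to stationarity.** For this schedule, $\Gamma_T\to\infty$ while $\sum_t\eta_t^2$ and $\sum_t\eta_t^3$ stay bounded. So $\min_{t<T}\mathbb E\|\nabla F(v_k^t)\|\to0$ for every client, as concluded in [1]. Theorem 1 also permits $\eta_t=1/(L\sqrt T)$, for which the right side of (2) divided by $\Gamma_T$ equals

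$$
\frac{L(F(v^0)-F^*)+\sigma^2/2}{\sqrt T}+\frac{\lambda^2G^2}{(1-\lambda)^2\,T}.
$$

### B. Convergence Proof

For an array $z=(z_k^t)$ of random vectors, define the weighted $L^2$ norm

$$
\|z\|_T^2=\sum_t\eta_t\sum_k\alpha_k\,\mathbb E\|z_k^t\|^2 .
$$

An array with no client index is regarded as constant in $k$. All norms below are finite by Assumptions 1 and 2.

Recall the variance identity $\mathbb E\|X\|^2=\|\mathbb EX\|^2+\mathbb E\|X-\mathbb EX\|^2$. Applied to the distribution $(\alpha_k)$, it shows that neither *averaging* ($z_k\mapsto\bar z$) nor *centering* ($z_k\mapsto z_k-\bar z$) increases $\sum_k\alpha_k\|z_k\|^2$.

**Step 1: Bounding the disagreement.** Let $e_k^t=v_k^t-\bar v^t$. Averaging and centering (1) give

$$
\bar v^{t+1}=\bar v^t-\eta_t\bar g^t,\qquad
e_k^{t+1}=\Lambda\big(e_k^t-\eta_t(g_k^t-\bar g^t)\big). \tag{5}
$$

Let $e^+$ be the array whose $(t,k)$ entry is $e_k^{t+1}$. Then

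$$
\|e\|_T\underset{(a)}{\le}\|e^+\|_T\underset{(b)}{\le}\lambda\|e\|_T+\lambda G\Big(\sum_t\eta_t^3\Big)^{1/2}.
$$

For $(a)$, note that $e^0=0$, and that each $e^t$ with $1\le t<T$ has weight $\eta_t$ on the left and $\eta_{t-1}\ge\eta_t$ on the right. For $(b)$, apply the triangle inequality to (5), and use centering and Assumption 2 on the gradient term. Rearranging,

$$
\|e\|_T^2\le\frac{\lambda^2G^2}{(1-\lambda)^2}\sum_t\eta_t^3. \tag{6}
$$

**Step 2: Bounding the gradient at the average.** Let $u^t=\nabla F(\bar v^t)$ and $m^t=\mathbb E_t\,\bar g^t=\sum_k\alpha_k\nabla F_k(v_k^t)$. The variance identity, averaging and Assumption 3 give $\mathbb E_t\|\bar g^t\|^2\le\|m^t\|^2+\sigma^2$.

Since $\nabla F$ is $L$-Lipschitz, we have $F(x+d)\le F(x)+\langle\nabla F(x),d\rangle+\frac L2\|d\|^2$ for all $x,d$ [10, Lemma 1.2.3]. Taking $x=\bar v^t$ and $d=-\eta_t\bar g^t$, and using $L\eta_t\le1$,

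$$
\begin{aligned}
\mathbb E_tF(\bar v^{t+1})-F(\bar v^t)
&\le-\eta_t\langle u^t,m^t\rangle+\frac{\eta_t}{2}\|m^t\|^2+\frac{L\sigma^2}{2}\eta_t^2\\
&=\frac{\eta_t}{2}\big(\|m^t-u^t\|^2-\|u^t\|^2\big)+\frac{L\sigma^2}{2}\eta_t^2 .
\end{aligned}
$$

Take expectations, sum over $t$, and use $F(\bar v^T)\ge F^*$:

$$
\tfrac12\|u\|_T^2\le F(v^0)-F^*+\frac{L\sigma^2}{2}\sum_t\eta_t^2+\tfrac12\|m-u\|_T^2. \tag{7}
$$

**Step 3: Bounding the gradient at the clients.** Let $w_k^t=\nabla F(v_k^t)$, so that the left side of (2) is $\frac14\|w\|_T^2$. Smoothness gives $\|w-u\|_T\le L\|e\|_T$. It also gives $\|m-u\|_T\le L\|e\|_T$, because $m^t-u^t$ is the average of $\nabla F_k(v_k^t)-\nabla F_k(\bar v^t)$. By (7),

$$
\tfrac14\|w\|_T^2\le\tfrac12\|u\|_T^2+\tfrac12\|w-u\|_T^2
\le F(v^0)-F^*+\frac{L\sigma^2}{2}\sum_t\eta_t^2+L^2\|e\|_T^2 .
$$

Substituting (6) yields (2). $\blacksquare$

## V. Conventions in the Original Statement

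We have read the statement in [1] as its proof requires in two respects. First, the second moment is bounded by $G^2$, as in the lemma of [2] that the proof invokes. Second, the aggregation weights match the weights in $F$. In [1], aggregation is described with weights proportional to dataset sizes, but both $F$ and the proof use the weights $1/K$. We now show that (3) can fail if either convention is dropped.

Both examples have $K=2$, $T=2$ and exact gradients, with $\sigma_1=\sigma_2=0$. The losses depend only on one coordinate $x$ of $\phi$, initialized at $0$. For $s>0$, set

$$
F_1=s(2-\cos x+\sin x),\qquad F_2=s(2-\cos x-\sin x),\qquad \eta_t=\frac{2}{s(8+t)}.
$$

Then $|F_k'|^2\le2s^2$, Assumption 1 holds with $L=2s$, and $\eta_t\le1/(2L)$. The uniform average $F=s(2-\cos x)$ is minimized at the initial point, so the first two terms on the right of (3) vanish. The first gradient step takes the clients to $-1/4$ and $1/4$, respectively.

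**Proposition 1.** *Let $\alpha_k=1/K$, and replace Assumption 2 by $\mathbb E_t\|g_k^t\|^2\le G$. Then (3) still holds when $G\ge1/4$, but it can fail for small $G$.*

*Proof.* If $G\ge1/4$, apply Theorem 1 with $\sqrt G$ in place of $G$, and use $G\le4G^2$ together with (4).

For the failure, take the example with $G=2s^2$, $\lambda=1/2$ and $c=2$, so that $a=8$. After the first aggregation, the clients are at $\mp1/8$. Multiplied by $\Gamma_T$, the left side of (3) is $\frac{s}{18}\sin^2\frac18$. The right side is $\epsilon(\tfrac12)(\eta_0^3+\eta_1^3)=Cs^3$, with $C$ independent of $s$. So (3) fails for small $s$. $\blacksquare$

**Proposition 2.** *If aggregation uses unequal weights while $F$ is the uniform average, then (3) can fail.*

*Proof.* Take the example with $s=1$, $G^2=2$, $\lambda=0$ and $c=4$, so that again $a=8$. With aggregation weights $(3/4,1/4)$, both clients are at $-1/8$ after the first round. The left side of (3) is positive, while the right side is zero because $\epsilon(0)=0$. $\blacksquare$

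Theorem 1 covers unequal dataset sizes by using the same weights in $F$ as in the aggregation.

## VI. Conclusion

We gave a short proof of the SplitGP convergence theorem by working in the norm defined by its own left side. In that norm, a shift of the time index and one triangle inequality replace the per-round analysis of client disagreement. The argument also shows that the special schedule and the constant $c$ in the original statement are unnecessary.
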